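# Quadratic Gibbs Samplers on a Cube and the Vertices a Random Walk Misses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider random-scan Gibbs sampling on $[0,1]^d$ for the density proportional to $\exp\{-a\sum_{i<j}c_{ij}(x_i-x_j)^2\}$, with nonnegative weights of sum $W$ on a connected graph. We ask which property of the graph sets the mixing time when $a$ is not large compared with the graph. Run a random walk on the graph for time $aW/2$. If it is likely to miss some vertex, the number of sweeps needed is the time a second, independent walk takes to find a missed vertex. Beyond the cover time $t_{\rm cov}$, it is $(\sqrt{aW}-\sqrt{2t_{\rm cov}})^2$. We prove this for every connected graph and every $a>0$, for both the relaxation time and the worst-start total-variation mixing time. The bounds hold up to logarithmic factors and a shift of $\sqrt{aW}$ by a universal multiple of $\sqrt{t_{\rm hit}}$, where $t_{\rm hit}$ is the maximal hitting time. On a discrete torus with $d$ vertices and $aW=2\alpha t_{\rm cov}$, for fixed $0<\alpha<1$, mixing takes $d^{1+\sqrt\alpha+o(1)}$ steps in two dimensions and $d^{1+\alpha+o(1)}$ steps in each higher dimension.

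## 1 Model and main bounds

Let $d\ge2$, and let $c_{ij}=c_{ji}\ge0$, with $c_{ii}=0$, be the weights of a connected graph on $[d]$. Put $c_i=\sum_jc_{ij}$ and $W=\sum_{i<j}c_{ij}$. For $a>0$, define

$$\mu(dx)\propto\exp\Big\{-a\sum_{i<j}c_{ij}(x_i-x_j)^2\Big\}\,dx\qquad(x\in[0,1]^d).\tag{1}$$

The kernel $P_i$ redraws coordinate $i$ from its conditional law, and $P=d^{-1}\sum_iP_i$. A sweep is $d$ steps of $P$. Write $t_{\rm rel}$ for the inverse spectral gap of $P$, and $t_{\rm mix}$ for the least $n$ with $\sup_x{\rm TV}(P^n(x,\cdot),\mu)\le1/4$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

For a fixed graph and $a\to\infty$, the mixing time has order $a$. This is due to Gerencsér [2] on the square and to Gerencsér and Ottolini [3] in Wasserstein distance. Ferudun [1] obtained it in total variation, using the entropy method of [4], and left the dependence on the graph aside. The measure (1) is also a Gaussian free field between two hard walls. Sharp dynamical results are known for fields without walls [5, 6, 7]. Between walls, the static correlation length on the infinite lattice was studied in [8, 9]. Here we determine how the mixing time depends jointly on the graph and on $a$.

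Let $X$ and $Y$ be independent continuous-time random walks that jump at rate one with probabilities $K_{ij}=c_{ij}/c_i$. Their maximal expected hitting and cover times are $t_{\rm hit}$ and $t_{\rm cov}$. Start $Y$ at vertex $1$, and write $\mathbb P_i$ when $X_0=i$. Define

$$\sigma_t=\inf\{s\ge0:X_s\notin Y[0,t]\},\qquad \theta(t)=\inf\{s\ge0:\max_i\mathbb P_i(\sigma_t>s)\le1/2\}.$$

Thus $\theta(t)\in[0,\infty]$ is the worst-start median time for $X$ to find a vertex that $Y$ has missed by time $t$. For $u\ge0$, put

$$\mathcal T(u)=1+\min\{\theta(u^2/2),\,t_{\rm hit}\}+\big(u-\sqrt{2t_{\rm cov}}\big)_+^2 .$$

**Theorem 1.1.** *There is a universal constant $\gamma$ with the following property. For any connected weighted graph and any $a>0$, put $u_\pm=(\sqrt{aW}\pm\gamma\sqrt{t_{\rm hit}})_+$ and $T_\pm=\mathcal T(u_\pm)$. Then*

$$\frac{d\,T_-}{\log(2t_{\rm hit})}\lesssim t_{\rm rel}\lesssim d\,T_+,\tag{2}$$

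$$t_{\rm rel}\lesssim t_{\rm mix}\lesssim d\,\big\{T_+\log(2+aW/T_+)+\log d\big\}.\tag{3}$$

*The logarithm in (2) can be omitted if the weighted graph is vertex-transitive, or if $u_-\ge\sqrt{2t_{\rm cov}}$.*

The shift in $u_\pm$ is relatively small when $aW\gg t_{\rm hit}$. In particular, the theorem locates the start of the order-$a$ regime.

**Corollary 1.2.** *Take a sequence of connected weighted graphs with $t_{\rm hit}=o(t_{\rm cov})$, and let $aW=2\alpha t_{\rm cov}$ with $\alpha>0$ fixed. If $\alpha>1$, then $t_{\rm mix}=\Theta_\alpha(d\,aW)$. If $\alpha\le1$, then $t_{\rm mix}=o(d\,aW)$.*

Below this threshold, the answer depends on how the missed vertices are arranged.

**Corollary 1.3.** *Fix $k\ge2$ and $0<\alpha<1$. On the torus $\mathbb Z_n^k$ with unit weights, let $d=n^k$ and $aW=2\alpha t_{\rm cov}$. As $n\to\infty$, both $t_{\rm rel}$ and $t_{\rm mix}$ equal*

$$d^{\,1+\sqrt\alpha+o(1)}\quad(k=2),\qquad d^{\,1+\alpha+o(1)}\quad(k\ge3).$$

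For comparison, the upper bound of [1] is $d^{2+o(1)}$ throughout this range.

The idea of the proof is that information about the initial state travels along random walk paths and is erased at the walls. Section 2 relates the height of the free field on a set to the time needed to cover that set, following [10, 11]. Sections 3 and 4 prove the upper bounds, Section 5 the lower bounds, and Section 6 the corollaries.

## 2 The free field and the covering of sets

Put $\Lambda=\sqrt{aW}$, $w_{ij}=c_{ij}/(2W)$ and $w_i=c_i/(2W)$, so that $\sum_iw_i=1$. On $\mathbb R^d$, use

$$\langle f,g\rangle=\sum_iw_if_ig_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad\mathcal E(f)=\sum_{i<j}w_{ij}(f_i-f_j)^2=\langle f,(I-K)f\rangle .$$

In the variable $\phi=\Lambda(2x-\mathbf 1)$, the measure $\mu$ has density proportional to $e^{-\mathcal E(\phi)/2}$ on $\Omega=[-\Lambda,\Lambda]^d$. We work in this variable from now on.

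The effective resistance $R_{ij}$ for the conductances $w_{ij}$ is the commute time between $i$ and $j$. Hence $R=\max_{i,j}R_{ij}$ satisfies

$$t_{\rm hit}\le R\le2t_{\rm hit},\qquad R\ge1/\min_iw_i\ge d .$$

Write $\phi=h\mathbf 1+\eta$ with $h=\langle\phi,\mathbf 1\rangle$. Then $\mu\propto1_\Omega\,dh\,\Gamma(d\eta)$, where $\Gamma$ is the Gaussian free field on $\{\langle\eta,\mathbf 1\rangle=0\}$. Under $\Gamma$, we have $\mathbb E(\eta_i-\eta_j)^2=R_{ij}$ and $\mathbb E\eta_i^2\le R$. For nonempty $S\subset[d]$, define

$$M(S)=\mathbb E_\Gamma\max_S\eta,\qquad M=M([d]),\qquad\ell=(\Lambda-M)_+ .$$

We often use that the maximum of a Gaussian vector has variance at most the largest coordinate variance.

Integrating Zhai's tail bound [11, Theorem 1.1 and Remark 1.4] gives $|t_{\rm cov}-M^2/2|\lesssim M\sqrt R+R$. Therefore

$$\big|\sqrt{2t_{\rm cov}}-M\big|\lesssim\sqrt R.\tag{4}$$

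We need a version for subsets. Its proof is the argument of [10, 11].

**Lemma 2.1.** *Let $\tau_S$ be the time by which $Y$ has visited all of $S$. For $\lambda\ge2$,*

$$\mathbb P\big(|\sqrt{2\tau_S}-M(S)|>2\lambda\sqrt R\big)\lesssim\lambda^{-2}.$$

*Proof.* Let $\rho_u$ be the time at which $Y$ has spent time $uw_1$ at vertex $1$. Let $w_j\mathcal L_u(j)$ be the time spent at $j$ until then. Take an independent $\eta\sim\Gamma$ and put $\eta'=\eta-\eta_1\mathbf 1$. The generalized second Ray–Knight theorem and the Lupu–Zhai stochastic domination [11, Theorems 2.1 and 3.1] state that, as random vectors,

$$\mathcal L_u+\tfrac12(\eta')^2\overset{\rm law}=\tfrac12(\eta'+\sqrt{2u})^2,\qquad\sqrt{2\mathcal L_u}\preceq(\eta'+\sqrt{2u})_+ .$$

By the identity, $\mathcal L_u(j)$ has mean $u$ and variance $2uR_{1j}$. Since $\rho_u=\sum_jw_j\mathcal L_u(j)$, it follows that $\mathbb E(\sqrt{2\rho_u}-\sqrt{2u})^2\le4R$. Also, $\min_S\eta'$ has mean $-M(S)$ and variance at most $R$.

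If $\sqrt{2u}=M(S)-\lambda\sqrt R>0$, the domination gives

$$\mathbb P(\tau_S\le\rho_u)\le\mathbb P(\min_S\eta'>-\sqrt{2u})\le\lambda^{-2}.$$

Now let $\sqrt{2u}=M(S)+\lambda\sqrt R$. Given $Y$, a missed vertex $j\in S$ has $\mathcal L_u(j)=0$, and $|\eta'_j|\le\sqrt R$ with probability at least $1/2$. The identity gives

$$\mathbb P(\tau_S>\rho_u)\le2\,\mathbb P\big(\min_S|\eta'+\sqrt{2u}|\le\sqrt R\big)\le2(\lambda-1)^{-2}.$$

Combine each bound with Chebyshev's inequality for $\sqrt{2\rho_u}$. $\square$

**Lemma 2.2.** *For every nonempty $S$,*

$$\mathbb E_\mu\big(\max_S|\eta|-M(S)\big)_+\le2\sqrt R,\qquad s_*:=\max_j\mathbb E_\mu|\phi_j|\lesssim\ell+\sqrt R .$$

*Proof.* Under $\mu$, the density of $\eta$ relative to $\Gamma$ is proportional to $(2\Lambda-\max\eta+\min\eta)_+$, which is even and log-concave. Hargé's inequality [12] says that such a change of measure does not increase the mean of a convex function. This gives $\mathbb E_\mu|\eta_j|\le\sqrt R$. It also gives the first bound, because

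$$(\max_S|\eta|-M(S))_+\le|\max_S\eta-M(S)|+|\min_S\eta+M(S)|.$$

Let $Z$ be this right-hand side for $S=[d]$, so that $\mathbb E_\Gamma Z^2\le4R$. Suppose first that $\ell\ge\sqrt R$. On $\Omega$ we have $|h|\le\ell+Z$. The total mass of $1_\Omega\,dh\,\Gamma(d\eta)$ is at least $2\ell$, by Jensen's inequality. Hence

$$\mathbb E_\mu|h|\le\frac{\mathbb E_\Gamma(\ell+Z)^2}{2\ell}\le5\ell .$$

For smaller $\ell$, it suffices to know that $\mathbb E_\mu|\phi_j|$ is nondecreasing in $\Lambda$. The absolute values of a centered Gaussian vector have a log-supermodular density when its precision matrix has nonpositive off-diagonal entries [13, Theorem 3.1]. This property is unaffected by factors that depend on one $|\phi_i|$, so it holds for $\mu$. By the FKG inequality, conditioning on a smaller cube cannot increase the mean of $|\phi_j|$. $\square$

## 3 A killed walk that dominates the sampler

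The kernel $P_i$ draws $\phi_i$ from $g_i^b$ with $b=(K\phi)_i$, where $g_i^b$ is the law $N(b,1/w_i)$ conditioned on $[-\Lambda,\Lambda]$. Its quantiles are nondecreasing and $1$-Lipschitz in $b$, and its variance is at most $1/w_i$ [3, Lemmas 3.2 and 3.3]. These laws form an exponential family with parameter $w_ib$, so

$${\rm KL}(g_i^b\mid g_i^{b'})\le w_i(b-b')^2/2.\tag{5}$$

Using common indices and common quantiles couples all starting points in an order-preserving way.

Let $p_i>0$ be the density of $\phi_i$ at $\Lambda$ under $\mu$. By symmetry it is also the density at $-\Lambda$. Kill $X$ at rate

$$\kappa_i=\frac{2p_i}{w_is_*}$$

while it is at $i$. Write $\zeta$ for its lifetime, and put $\chi=1+\max_i\mathbb E_i\zeta$.

**Lemma 3.1.** *Let $n_1=\lceil2d\chi\rceil$. For any two coupled chains $\phi^n,\tilde\phi^n$ and every $j$,*

$$\mathbb E|\phi^n_j-\tilde\phi^n_j|\le2\Lambda\,2^{-\lfloor n/n_1\rfloor}.$$

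*Proof.* As in [14], we follow increasing densities. Let $f$ be a bounded increasing probability density relative to $\mu$, and put $m_j(f)=\mathbb E_\mu[f\phi_j]$. After an update at $i$, the density is $F=P_if$. It is increasing and does not depend on $\phi_i$. Moreover $m_j(F)=m_j(f)$ for $j\ne i$.

Put $q(y)=\mathbb E_\mu[F\mid\phi_i=y]$. The density of $\mu$ is log-supermodular, so $q$ is nondecreasing. Integrating $\partial_ie^{-\mathcal E/2}$ over $\phi_i$ gives

$$w_i\big(m_i(F)-(Km(f))_i\big)=-p_i\big(q(\Lambda)-q(-\Lambda)\big).$$

Since $\phi_i$ has a symmetric law,

$$m_i(F)=\mathbb E_\mu[\phi_iq(\phi_i)]\le\tfrac12s_*\big(q(\Lambda)-q(-\Lambda)\big).$$

Together these yield $(1+\kappa_i)m_i(F)\le(Km(f))_i$. Thus $m(Pf)\le\tilde Pm(f)$ coordinatewise, for the substochastic matrix

$$\tilde P=(1-1/d)I+d^{-1}(I+\kappa)^{-1}K,\qquad\kappa={\rm diag}(\kappa_i).$$

Iteration gives $m(P^nf)\le\Lambda\tilde P^n\mathbf 1$. Let $f\mu$ be $\mu$ conditioned on $[\Lambda-\epsilon,\Lambda]^d$, and send $\epsilon$ to zero. The coupling does not expand the sup norm, so the same bound holds for the mean of the chain started at $\Lambda\mathbf 1$. Every chain lies between this one and the chain started at $-\Lambda\mathbf 1$. By symmetry, $\mathbb E|\phi_j^n-\tilde\phi_j^n|\le2\Lambda(\tilde P^n\mathbf 1)_j$.

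Finally,

$$\sum_{n\ge0}\tilde P^n\mathbf 1=d\,(I-K+\kappa)^{-1}(\mathbf 1+\kappa\mathbf 1)=d\,(\mathbb E_i\zeta+1)_{i\in[d]}\le d\chi\mathbf 1 .$$

The terms are nonincreasing, so $\tilde P^{n_1}\mathbf 1\le\frac12\mathbf 1$. The claim follows. $\square$

The next lemma turns closeness in mean into closeness in total variation. It is a coordinate version of the coupling by change of measure used for diffusions in [15].

**Lemma 3.2.** *Let $\tilde\phi\sim\mu$ be coupled with $\phi\sim\nu$. If $t\ge1$ and $n\ge d(8t+\log(8d))$, then*

$${\rm TV}(\nu P^n,\mu)\le\frac18+\Big(\frac{\mathbb E\|\phi-\tilde\phi\|^2}{2t}\Big)^{1/2}.$$

*Proof.* Run the Gibbs sampler from $\phi$. Update $\tilde\phi$ with the same indices and quantiles, but with the parameter

$$b=(K\tilde\phi)_i+s\,(K(\phi-\tilde\phi))_i,$$

where $s\in(0,1]$ is specified below. Let $\Delta$ be the current value of $\mathbb E\|\phi-\tilde\phi\|^2$, and $\Delta_0$ its initial value. Since $\|Kf\|\le\|f\|$, one step replaces $\Delta$ by at most

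$$\big(1-1/d+(1-s)^2/d\big)\Delta\le(1-s/d)\Delta .$$

Compare the path of $\tilde\phi$ with a true Gibbs path from the same start. By (5) and the chain rule, the step adds at most $s^2\Delta/(2d)$ to their relative entropy.

Choose an integer $J$ with $t\le2^J<2t$. For $j=0,\dots,J-1$, use $s=2^{j-J}$ during $2d/s$ steps. This takes at most $8dt$ steps. Use $s=1$ thereafter, and call this phase $J$. At the start of phase $j$ we have $\Delta\le e^{-2j}\Delta_0$. The total relative entropy is therefore at most

$$\frac12\sum_{j=0}^J2^{j-J}e^{-2j}\Delta_0\le\Delta_0/t .$$

In the last phase, each updated coordinate agrees in the two chains from then on. All coordinates are updated with probability at least $7/8$. Pinsker's inequality completes the proof. $\square$

Lemma 3.1 bounds the decay of $P^nf$ for Lipschitz $f$, and these functions are dense in $L^2(\mu)$. The spectral theorem then bounds $t_{\rm rel}$. The lemma also gives $\mathbb E\|\phi^n-\tilde\phi^n\|^2\le4\Lambda^22^{-\lfloor n/n_1\rfloor}$. Once this is at most $t/32$, apply Lemma 3.2. We obtain, for every $t\ge\chi$,

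$$t_{\rm rel}\lesssim d\chi,\qquad t_{\rm mix}\lesssim d\,\{t\log(2+\Lambda^2/t)+\log d\}.\tag{6}$$

## 4 Comparison with the field without walls

By (6), the upper bounds in Theorem 1.1 follow from the next statement.

**Proposition 4.1.** *If the universal constant $\gamma$ is large enough, then $\chi\lesssim T_+$.*

We do not estimate the wall densities $p_i$ directly. We show instead that, until the walk is killed, it sees almost the same field with and without walls.

*Proof.* Let $\Phi$ be the stationary Langevin diffusion for $\mu$, reflected at the faces of $\Omega$ [16]. Let $\Psi$ be the unreflected diffusion with the same noise, started from an independent sample of $\Gamma$:

$$\begin{aligned}d\Phi_t(j)&=-((I-K)\Phi_t)(j)\,dt+\sqrt{2/w_j}\,dB_t(j)-dL_t(j),\\ d\Psi_t(j)&=-((I-K)\Psi_t)(j)\,dt+\sqrt{2/w_j}\,dB_t(j).\end{aligned}$$

The process $L(j)$ is continuous and of finite variation, and $\Phi_t(j)\,dL_t(j)=\Lambda\,|dL_t(j)|$. Integration by parts gives $w_j\mathbb E_\mu[\phi_j((I-K)\phi)_j]=1-2\Lambda p_j$. Itô's formula for $\Phi_t(j)^2$ and stationarity then yield

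$$\mathbb E\,|dL_t(j)|=\frac{2p_j}{w_j}\,dt=s_*\kappa_j\,dt.\tag{7}$$

The weighted mean of $\Psi_t$ is a Brownian motion of variance $2t$. The remainder is an independent stationary Ornstein–Uhlenbeck process. Its covariance between sites $j,l$ at time lag $v$ is $\int_v^\infty(H_z(j,l)/w_l-1)\,dz$, where $H_z=e^{-z(I-K)}$. Consequently,

$$2t\le\mathbb E\Psi_t(j)^2\le2t+R,\tag{8}$$

$$\mathbb E\big(\Psi_{t+v}(l)-\Psi_t(j)\big)^2=R_{jl}+2\int_0^v\frac{H_z(j,l)}{w_l}\,dz\ge R_{jl}.\tag{9}$$

*A martingale along the walk.* Take $(X,\zeta)$, $Y$ and the pair of diffusions to be independent, with $X_0=i$. The difference $D=\Psi-\Phi$ satisfies $dD=-(I-K)D\,dt+dL$. Fix $T>0$, and for $0\le s\le T$ put

$$N_s=D_{T-s}(X_s),\qquad A_s=\sum_j\int_0^s1_{\{X_v=j\}}\,d_v[L_{T-v}(j)].$$

The drift of $v\mapsto D_{T-v}$ cancels the generator $K-I$ of the walk. Hence, given the diffusions, $N-A$ is a martingale.

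Let $|A|_s$ denote the total variation of $A$ on $[0,s]$. By independence and (7),

$$\mathbb E|A|_{\zeta\wedge T}\le s_*\,\mathbb E_i\int_0^{\zeta\wedge T}\kappa_{X_v}\,dv\le s_*.\tag{10}$$

By (8), $\mathbb E|D_t(j)|\le\sqrt R+s_*+\sqrt{2t}$. Independence therefore also gives

$$\mathbb E|N_{\zeta\wedge T}|\le\sqrt R+s_*+\sqrt{2T}\;\mathbb P_i(\zeta\le T).\tag{11}$$

*The case $\theta(u_+^2/2)\ge t_{\rm hit}$.* Optional stopping gives $\mathbb E|N_0|\le\mathbb E|N_{\zeta\wedge T}|+\mathbb E|A|_{\zeta\wedge T}$. On the other hand, (8) gives $\mathbb E|N_0|\ge\sqrt{2/\pi}\sqrt{2T}-s_*$. Thus

$$\mathbb P_i(\zeta\le T)\ge\sqrt{2/\pi}-\frac{\sqrt R+3s_*}{\sqrt{2T}} .$$

For $T=8(\sqrt R+3s_*)^2$, this exceeds $1/2$ for every $i$. The Markov property and Lemma 2.2 give $\chi\lesssim R+\ell^2$. For large $\gamma$, (4) shows that $\ell\le(u_+-\sqrt{2t_{\rm cov}})_+$. Hence $\chi\lesssim T_+$.

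*The case $\theta(u_+^2/2)<t_{\rm hit}$.* Put $t=u_+^2/2$ and $T=1+\theta(t)\le2R$. Then $\mathbb P_i(\sigma_t>T)\le1/2$ for every $i$. In particular, $Y$ covers the graph by time $t$ with probability at most $1/2$. For large $\gamma$, Lemma 2.1 forces $M\ge\Lambda$. Thus $\ell=0$ and $s_*\lesssim\sqrt R$.

Let $S=X[0,T]$, and let $s_j$ be the first time $X$ visits $j\in S$. There is a universal $C$, independent of $\gamma$, such that each of the following events has probability at least $9/10$:

$$\sup_{s\le\zeta\wedge T}|N_s|\le C\sqrt R,\qquad\max_{j\in S}\Psi_{T-s_j}(j)\ge M(S)-C\sqrt R,\qquad\sqrt{2\tau_S}\le M(S)+C\sqrt R .$$

For the first event, apply Doob's maximal inequality to $N-A$ and Markov's inequality to $|A|$, using (10) and (11). For the second, condition on $X$. By (9) and the Sudakov–Fernique inequality, the Gaussian maximum has mean at least $M(S)$. By (8), its variance is at most $5R$. The third is Lemma 2.1, applied given $X$.

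Suppose that all three events occur and that $\zeta>T$. Since $|\Phi|\le\Lambda$,

$$\sqrt{2\tau_S}\le\Lambda+3C\sqrt R\le u_+$$

for large $\gamma$. Thus $S\subset Y[0,t]$, that is, $\sigma_t>T$. It follows that

$$\mathbb P_i(\zeta>T)\le\tfrac12+\tfrac3{10}=\tfrac45$$

for every $i$. The Markov property gives $\chi\le1+5T\lesssim T_+$. $\square$

## 5 A deformation that avoids the walls

Put $T_*=t_{\rm rel}/d$. Testing on a function of one coordinate gives $T_*\ge1$. Since each conditional variance is at most $1/w_i$, testing on a linear function gives

$${\rm Var}_\mu\langle b,\phi\rangle\le T_*\sum_i(w_ib_i)^2/w_i=T_*\|b\|^2.\tag{12}$$

We bound this variance from below by shifting the field, with the shift switched off near the walls. Deformations that treat sites in order of their danger go back to Richthammer [17] and Miłoś and Peled [18]. Ours is built from the range of the random walk.

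Fix $T>0$, put $r=\sqrt{R+T}$, and let $\mathbf e$ be an independent exponential time of mean $T$. Define

$$\omega(y)=\min\{1,(\Lambda-y)/r\},\qquad\psi(S)=\mathbb E_\mu\,\omega\big(\max_S|\phi|\big),\qquad(Gb)_j=\mathbb E_j\big[b(X_{\mathbf e})\,\psi(X[0,\mathbf e])\big].$$

The matrix $G$ has nonnegative entries. By time reversal, it is self-adjoint for $\langle\cdot,\cdot\rangle$.

**Lemma 5.1.** *For every $T>0$, we have $T_*\ge\frac12T\|G\|^2$.*

*Proof.* Let $b\ge0$ satisfy $\|b\|=1$ and $\langle b,Gb\rangle=\|G\|$. Put $\mathcal E_T=\mathcal E+T^{-1}\|\cdot\|^2$ and $f_j=\mathbb E_jb(X_{\mathbf e})$. Then $(I-K+T^{-1})f=b/T$, so

$$\mathcal E_T(f)=\langle b,f\rangle/T\le1/T .$$

For $U\subset[d]$, let $\Pi_U$ be the $\mathcal E_T$-orthogonal projection onto the vectors that vanish on $U$. The vector $\Pi_Uf$ solves the same equation as $f$ outside $U$. Therefore

$$(\Pi_Uf)_j=\mathbb E_j\big[b(X_{\mathbf e});\,X[0,\mathbf e]\cap U=\emptyset\big].$$

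Define a Lipschitz vector field on $\Omega$ by

$$\xi_j(\phi)=\mathbb E_j\Big[b(X_{\mathbf e})\,\omega\big(\max_{X[0,\mathbf e]}|\phi|\big)\Big]=\frac1r\int_{\Lambda-r}^\Lambda(\Pi_{\{|\phi|\ge y\}}f)_j\,dy .$$

The second expression and convexity give $\mathcal E(\xi(\phi))\le1/T$. The first shows that $\xi_j=0$ when $|\phi_j|=\Lambda$.

Put $\partial_j^*=-\partial_j+\partial_j\mathcal E/2$ and $v=\sum_j\partial_j^*\xi_j$. Integration by parts gives $\mathbb E_\mu v=0$ and

$$\mathbb E_\mu[v\langle b,\phi\rangle]=\mathbb E_\mu\langle b,\xi\rangle=\|G\|,\qquad\mathbb E_\mu v^2=\mathbb E_\mu\Big[\sum_{j,l}\partial_l\xi_j\,\partial_j\xi_l+\mathcal E(\xi)\Big].\tag{13}$$

To check the last identity, suppose first that each $\xi_j$ is smooth and vanishes near $\{|\phi_j|=\Lambda\}$. Write $\mathbb E_\mu v^2=\sum_j\mathbb E_\mu[\xi_j\partial_jv]$, use $\partial_j\partial_l^*=\partial_l^*\partial_j+\partial_{jl}\mathcal E/2$, and integrate by parts once more. No boundary terms occur. Our field is an $H^1$ limit of such fields.

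For almost every $\phi$, the numbers $|\phi_j|$ are distinct and $\xi$ is differentiable. The range of a walk from $j$ contains $j$, so $\partial_l\xi_j=0$ whenever $|\phi_l|<|\phi_j|$. Only the diagonal terms remain in the double sum in (13). Put

$$U_j=\{l:|\phi_l|>|\phi_j|\},\qquad f^{(j)}=\Pi_{U_j}f-\Pi_{U_j\cup\{j\}}f .$$

A path contributes to $\partial_j\xi_j$ only if it avoids $U_j$. Hence

$$|\partial_j\xi_j|\le(\Pi_{U_j}f)_j/r=f^{(j)}_j/r .$$

Every vector $g$ satisfies $|g_j|\le\sqrt{R\,\mathcal E(g)}+\|g\|\le r\sqrt{\mathcal E_T(g)}$. The sets $U_j$ are nested, so the vectors $f^{(j)}$ are $\mathcal E_T$-orthogonal, and they sum to $f$. Thus

$$\sum_j(\partial_j\xi_j)^2\le\sum_j\mathcal E_T(f^{(j)})=\mathcal E_T(f)\le1/T .$$

We conclude that $\mathbb E_\mu v^2\le2/T$. Now (12), (13) and the Cauchy–Schwarz inequality give $\|G\|^2\le2T_*/T$. $\square$

*Proof of the lower bounds in Theorem 1.1.* We will choose $T$ and show that $T_*\gtrsim T$, so we may assume $T_*\le T$. Then (12) gives $\mathbb E_\mu|h|\le r$, and Lemma 2.2 gives $\mathbb E_\mu(\max_S|\phi|-M(S))_+\le3r$. By Markov's inequality,

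$$M(S)\le\Lambda-7r\quad\Longrightarrow\quad\psi(S)\ge1/2.\tag{14}$$

Suppose first that $u_-\ge\sqrt{2t_{\rm cov}}$. For large $\gamma$, (4) gives $\ell\ge u_--\sqrt{2t_{\rm cov}}+10\sqrt R$, so $T_-\lesssim\ell^2$. Choose $T=\ell^2/100$. Then $7r\le\ell$, and (14) applies to every $S$. Hence $\|G\|\ge1/2$, and Lemma 5.1 gives $T_*\gtrsim T_-$.

Suppose next that $u_-<\sqrt{2t_{\rm cov}}$. Put $t=u_-^2/2$ and $T_0=\frac12\min\{\theta(t),t_{\rm hit}\}$, so that $T_-=1+2T_0$. Since $T_*\ge1$, we may assume $T_0\ge1$. This forces $u_->0$, because $\theta(0)=\log2$. For some $i$ we have $\mathbb P_i(\sigma_t>T_0)>1/2$. Apply Lemma 2.1 given $X$. For large $\gamma$, it yields

$$\mathbb P_i\big(M(X[0,T_0])\le\Lambda-7\sqrt{2R}\big)\ge1/3.$$

Choose $J=\lceil\log R\rceil$ and $T=T_0/(6J)\le R$. Cut the walk into $J$ consecutive pieces of independent exponential durations with mean $T$. They all end by time $T_0$ with probability at least $5/6$. Thus, with probability at least $1/6$, (14) applies to the range of every piece. Therefore

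$$\frac{2^{-J}}6\le(G^J\mathbf 1)_i\le w_i^{-1/2}\|G\|^J\le\sqrt R\,\|G\|^J .$$

This gives $\|G\|\gtrsim1$, so $T_*\gtrsim T_0/J$, which proves the lower bound in (2). On a vertex-transitive graph, $G\mathbf 1$ is constant and we can take $J=1$.

Finally, for $n=t_{\rm mix}$, the kernel $P^n$ at least halves the oscillation of every bounded function. The spectral theorem gives $(1-1/t_{\rm rel})^n\le1/2$. Since $t_{\rm rel}\ge2$, this implies $t_{\rm mix}\gtrsim t_{\rm rel}$. $\square$

## 6 Exponents on tori and scope

*Proof of Corollary 1.2.* If $\alpha>1$, then eventually $u_-\ge\sqrt{2t_{\rm cov}}$, and both $T_\pm$ are $\Theta_\alpha(t_{\rm cov})$. If $\alpha\le1$, then $T_+=o(t_{\rm cov})$, and so $T_+\log(2+aW/T_+)=o(t_{\rm cov})$. In both cases $\log d\le R=o(t_{\rm cov})$. Apply Theorem 1.1. $\square$

*Proof of Corollary 1.3.* Fix $0<\beta<1$, and put $T=d^\beta$ and $S=X[0,T]$. We claim that $R=o(M^2)$ and that, in probability,

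$$\frac{M(S)}M\longrightarrow\begin{cases}\beta,&k=2,\\ \sqrt\beta,&k\ge3.\end{cases}\tag{15}$$

The sum of the squared occupation times of $X$ has mean at most $2T\int_0^TH_z(1,1)\,dz=O(T\log d)$. By the Markov and Cauchy–Schwarz inequalities, $|S|\ge T/\log^2d$ with probability tending to one. Counting jumps gives $|S|\le2T$, also with probability tending to one.

Let $k\ge3$, and let $g$ be the expected time that the walk on $\mathbb Z^k$ spends at its starting point. Standard Green function estimates give $\mathbb E_\Gamma\eta_j^2\sim gd$, and $R_{jl}\sim2gd$ uniformly over distances at least $\log d$. A set of $d^{\beta+o(1)}$ vertices contains a $(\log d)$-separated subset of $d^{\beta+o(1)}$ vertices. A union bound and Sudakov–Fernique comparison with independent normal variables give $M(S)\sim\sqrt{2g\beta\,d\log d}$. The same argument gives $M\sim\sqrt{2g\,d\log d}$. Since $R=O(d)$, the claim follows.

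Let $k=2$. Here $R_{jl}=(4d/\pi)(\log|j-l|+O(1))$ for $j\ne l$. For a square $Q$ of side $N\le n$, with $N\to\infty$,

$$M(Q)\sim\sqrt{8d/\pi}\,\log N.\tag{16}$$

Indeed, after subtracting the average of $\eta$ over $Q$, each coordinate has variance $(2d/\pi)(\log N+O(1))$. A union bound gives the upper estimate. For the lower estimate, the Markov property and Jensen's inequality reduce the problem to the field with zero boundary values. Its maximum has the asymptotics (16) by [19]. Taking $N=n$ shows that $R=o(M^2)$.

With probability tending to one, $S$ lies in a square $Q$ of side $N=\lceil\sqrt T\log d\rceil$, and $|S|\gtrsim N^2/\log^4d$. Choosing shifts at random shows that $Q$ can then be covered by $J=O(\log^5d)$ translates of $S$. The maximum of $\eta$ on each translate has mean $M(S)$. Gaussian concentration gives

$$M(S)\le M(Q)\le M(S)+\sqrt{2R\log J}=M(S)+o(M).$$

Together with (16), this proves (15).

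By (4), $u_\pm\sim\sqrt\alpha\,M$. Put $\beta_*=\sqrt\alpha$ if $k=2$ and $\beta_*=\alpha$ if $k\ge3$. By Lemma 2.1 and (15), the probability that $S\subset Y[0,u_\pm^2/2]$ tends to one for $\beta<\beta_*$ and to zero for $\beta>\beta_*$. Hence $\theta(u_\pm^2/2)=d^{\beta_*+o(1)}$, and so $T_\pm=d^{\beta_*+o(1)}$. All logarithms in Theorem 1.1 are $d^{o(1)}$. $\square$

The link between cover times and the free field is due to [10, 11], and the monotone coupling to [3]. Backward random walks were used for the dynamics without walls in [6]. The contribution here is Theorem 1.1, through the killed-walk bound of Lemma 3.1, the comparison of Proposition 4.1 and the deformation of Lemma 5.1.

The theorem concerns exact conditional updates with uniform random scan. It does not identify leading constants or decide whether there is cutoff. Its lower bound is trivial when $aW\le\gamma^2t_{\rm hit}$. For graphs with $t_{\rm hit}\asymp t_{\rm cov}$, such as cycles, it therefore need not give the order of the mixing time below the cover time.
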